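# On the Boundary Hierarchy of Singular Harvesting Problems with Regime-Switching: A Characterization for Competing Species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted to the faces of the orthant, the value function of a singular harvesting problem assigns a value to every subcommunity of species. We determine which families of values can occur when the species compete, total growth is bounded above, and the volatility and yield of each species depend only on its own size and the regime. The family is always fractionally subadditive. For unit yields, the families that occur are exactly the strictly increasing fractionally subadditive set functions. Every interior point of the fractionally subadditive cone is attained with bilinear pairwise competition, if self-limitation may be nonlinear and the number of regimes is unrestricted. Regime-switching Lotka–Volterra systems approximate every member of the cone up to the value of one species, and every submodular or symmetric member arbitrarily well.

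**Key words.** singular stochastic control, regime-switching diffusion, optimal harvesting, competitive system, fractional subadditivity.

## 1 Introduction

We study the boundary values of a class of singular control problems. The sizes of $n$ populations follow
$$X(t)=x+\int_0^t b(X(s),\alpha(s))\,ds+\int_0^t\sigma(X(s),\alpha(s))\,dW(s)-Z(t),$$
where $W$ is a Brownian motion, $\alpha$ is a finite Markov chain, and the harvest $Z$ is nondecreasing. The value $V$ is the supremum of the expected discounted income. Song and Zhu (2012) end their Section 5 with a hierarchical description of $V$. If extinct species cannot return, each subset $\ell$ of the species has its own value function $V^\ell$, which serves as boundary data for the larger problems. We ask how these $2^n$ values are related. *Which set functions $\ell\mapsto V^\ell$ can occur?*

Singular harvesting has been studied for interacting populations (Lungu and Øksendal (2001), Hening et al. (2019)) and under regime switching (Song et al. (2011)). These works treat one given system at a time. In economics, Brock and Xepapadeas (2003) measure the value of a species through the value function of a managed ecosystem, while Nehring and Puppe (2002) study diversity through submodular set functions. We know of no description of the set functions that harvesting problems produce. The closest results in form are the characterizations of market games (Shapley and Shubik (1969)) and flow games (Kalai and Zemel (1982)).

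Smale (1976) showed that competitive systems admit essentially arbitrary dynamics. Their values turn out to be much more rigid. We assume competition, bounded total growth, and volatilities and yields that do not depend on the other species. The results are as follows.

1. The hierarchy is fractionally subadditive (Theorem 4.2). In particular, the boundary data determine $V$ within a factor $n/(n-1)$, and this factor is sharp.
2. For unit yields, the only further restriction is strict monotonicity (Theorem 5.1).
3. Every interior point of the fractionally subadditive cone is attained exactly with bilinear pairwise competition, nonlinear self-limitation and regime switching (Theorem 5.4).
4. Competitive Lotka–Volterra systems with switching approximate every member of the cone up to the value of one species. They approximate all submodular and all symmetric members arbitrarily well, and the whole cone if $n\le3$ (Theorem 5.6).

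The inequality has a short proof, and most of the work lies in the last two results. There the environment must impose constraints on many species at once through pairwise interactions, without extra species and against a controller who may harvest at any time. The chains we build are large and reducible. Benaïm and Lobry (2016) showed that switching can change the outcome of Lotka–Volterra competition, and Calleja-Solanas et al. (2026) found that pairwise models can fit time series generated by higher-order interactions. Our results concern instead the optimal values of all subcommunities simultaneously.

Section 2 formulates the problem. Section 3 develops operations on value functions. Section 4 proves the inequalities and Section 5 the converse statements. Section 6 contains concluding remarks.

We write $N=\{1,\dots,n\}$, $S=(0,\infty)^n$ and $\bar S=[0,\infty)^n$. Vectors are ordered coordinatewise, and $[0,x]=\{y:0\le y\le x\}$. For $\ell\subset N$, the vector $x^\ell$ is $x$ with the coordinates outside $\ell$ set to zero, and $x(\ell)=\sum_{i\in\ell}x_i$. The vector of ones is $\mathbf 1$, and $I$ denotes an indicator.

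## 2 Formulation

Let $W$ be a $d$-dimensional Brownian motion and $\alpha$ an independent finite Markov chain. Absorbing regimes are allowed; each could be replaced by two identical regimes that switch between themselves. Consider
$$dX_i=b_i(X,\alpha)\,dt+\sigma_i(X_i,\alpha)\cdot dW-dZ_i,\qquad X(0-)=x\in\bar S.$$
A control $Z$ is admissible if it is adapted to $(W,\alpha)$, càdlàg and nondecreasing with $Z(0-)=0$, and keeps $X$ in $\bar S$. The constraint is imposed in the closed orthant, so a species may be harvested to extinction. For $r>0$ put
$$V(x,\alpha)=\sup_Z\sum_{i=1}^nJ_i(Z),\qquad J_i(Z)=\mathbb E\int_{[0,\infty)}e^{-rt}f_i(X_i(t-),\alpha(t-))\,dZ_i(t).$$

We call the system *competitive* if the following hold in every regime.

- **(A1)** $b$ is locally Lipschitz, $\sigma_i$ is Lipschitz, $b_i$ and $\sigma_i$ vanish when $x_i=0$, and $\mathbf 1\cdot b\le\kappa$ for a constant $\kappa$.
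- **(A2)** $f_i$ is continuous, nonnegative and nonincreasing.
- **(A3)** $b_i$ is nonincreasing in $x_j$ for $j\ne i$.

By (A1) and Gronwall's inequality, an absent species stays absent and is never harvested. Itô's formula and localization give $\mathbb E\int e^{-rt}\mathbf 1\cdot dZ\le\mathbf 1\cdot x+\kappa/r$, so $V$ is finite.

For $x\in S$ and a regime $\alpha$, the set function
$$v(\ell)=V(x^\ell,\alpha),\qquad\ell\subset N,$$
is called a *hierarchy* of the system. Set functions always vanish at $\emptyset$ and are viewed as points of $\mathbb R^{2^n-1}$.

Let $\mathcal X_n$ be the closed convex cone of nonnegative *fractionally subadditive* set functions. These are the functions satisfying
$$v(\ell)\le\sum_{A\subset N}\lambda_Av(A)\quad\text{whenever }\lambda_A\ge0\text{ and }\sum_{A\ni i}\lambda_A\ge1\text{ for all }i\in\ell.\tag{2.1}$$
They are nondecreasing. By linear programming duality (see Feige (2009)), a nonnegative $v$ belongs to $\mathcal X_n$ if and only if, for all $\ell$,
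$$v(\ell)=\max_{z\in K_v}z(\ell),\qquad K_v:=\{z\ge0:\ z(A)\le v(A)\text{ for all }A\}.\tag{2.2}$$
The cone contains all nondecreasing submodular functions, so $\sqrt{|\ell|}$ is an interior point.

Fix $r>0$ and arbitrary vectors $s_1,\dots,s_n\in\mathbb R^d$. A *pairwise system* has $f_i\equiv1$, $\sigma_i=x_is_i$ and
$$b_i(x,\alpha)=x_i\Big(g_i(x_i,\alpha)-\sum_{j\ne i}a_{ij}(\alpha)x_j\Big),\qquad a_{ij}\ge0,$$
where $g_i$ is Lipschitz and decreasing, and $x_ig_i$ is bounded above. It is a *Lotka–Volterra system* if every $g_i(\cdot,\alpha)$ is affine. Pairwise systems are competitive.

## 3 Some Preliminary Results

We first describe idealized changes of the environment, and then show that pairwise systems can imitate them.

A *gate acting on $i$* is the time-one map $\Phi=\Phi_1$ of the flow $\Phi_t$ on $\bar S$ of
$$\dot y_i=y_i\big(\gamma(y_i)-w\cdot y\big),\qquad\dot y_j=0\quad(j\ne i).$$
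Here $\gamma$ is Lipschitz and nonincreasing, $w\ge0$ and $w_i=0$. It is an *L-gate* if $\gamma$ is affine. The L-gates include
$$y_i\mapsto cy_i,\qquad y_i\mapsto y_ie^{-w\cdot y},\qquad y_i\mapsto\frac{y_i}{1+ay_i}\qquad(a,c>0).\tag{3.1}$$
Gates are continuous and injective, and they preserve supports. For a composition $\Phi$ of gates, put
$$\mathcal T_\Phi U(x)=\sup_{y\in[0,x]}U(\Phi(y)).$$

**Lemma 3.1.** *If $\Phi$ and $\Psi$ are compositions of gates, then $\mathcal T_\Phi\mathcal T_\Psi=\mathcal T_{\Psi\circ\Phi}$.*

*Proof.* It suffices to show that $0\le z\le\Phi(y)$ implies $z=\Phi(y')$ for some $y'\in[0,y]$. This property passes to compositions, so let $\Phi$ be one gate acting on $i$. Put $y_j'=z_j$ for $j\ne i$. Lowering these coordinates can only raise the $i$th coordinate of the image. The intermediate value theorem then gives a suitable $y_i'\in[0,y_i]$. ∎

Let $\mathcal G$ be the smallest class of functions on $\bar S$ that contains the coordinate functions and is closed under positive linear combinations and all $\mathcal T_\Phi$. Define $\mathcal G^L$ in the same way with L-gates. All these functions are continuous and nondecreasing.

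**Proposition 3.2.** *For $U\in\mathcal G$ there are pairwise systems, indexed by small $p>0$, with value functions $V_p$ and regimes $\alpha_p$, such that $pV_p(\cdot,\alpha_p)\to U$ locally uniformly as $p\downarrow0$. If $U\in\mathcal G^L$, they can be taken to be Lotka–Volterra systems.*

*Proof.* The value function of a pairwise system is nondecreasing. Hence pointwise convergence to a continuous limit is automatically locally uniform. Moreover,
$$V(\lambda x,\alpha)\le\lambda V(x,\alpha),\qquad\lambda\ge1.\tag{3.2}$$
Indeed, if $Z$ produces $X$ from $\lambda x$, then the control $Z/\lambda+\int(b(X/\lambda,\alpha)-b(X,\alpha)/\lambda)\,dt$ produces $X/\lambda$ from $x$, and the integrand is nonnegative.

*Step 1.* Take a gate $\Phi$ acting on $i$, a pairwise system with value function $V$, and one of its regimes $\beta$. Add $k$ new regimes, visited in succession and each left at rate $k^2$, the last leading to $\beta$. In these regimes set
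$$b_i=kx_i(\gamma(x_i)-w\cdot x)-x_i^2,\qquad b_j=-x_j^2\quad(j\ne i).$$
Let $\tilde V$ be the value in the first new regime and $\theta$ the arrival time at $\beta$. Put
$$\tau=k\theta,\qquad M_j(t)=e^{s_j\cdot W(t)-|s_j|^2t/2},\qquad\zeta=\max_j\sup_{t\le\theta}|\log M_j(t)|.$$
The variable $\tau$ has the Gamma$(k,k)$ law. As $k\to\infty$, we have $\tau\to1$ and $\zeta\to0$ in probability, and each exponential moment of $\tau$ and $\zeta$ is eventually bounded.

Fix $x$ and an admissible control. On $[0,\theta)$ we have $d(X_j/M_j)=(b_j\,dt-dZ_j)/M_j$. Gronwall's inequality gives
$$X_j(\theta-)+Z_j(\theta-)\le x_je^{\zeta+c_j\tau},\qquad c_i=\gamma(0)^+,\quad c_j=0\ (j\ne i).\tag{3.3}$$
Put $Y_j=e^{-\zeta}X_j/M_j$, so that $Y\le X\le e^{2\zeta}Y$. For $j\ne i$ the path $Y_j$ is nonincreasing. Consequently
$$dY_i\le kY_i\big(\gamma(Y_i)-w\cdot Y(\theta-)\big)\,dt.$$
Pathwise comparison yields $Y(\theta-)\le\Phi_\tau(y)$, where $y\in[0,x]$ has coordinates $y_i=x_i$ and $y_j=Y_j(\theta-)$.

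Along a flow line, the per capita rate $\gamma(y_i)-w\cdot y$ stays between zero and its initial value. Therefore
$$X(\theta-)\le\Lambda\Phi(y),\qquad\Lambda:=e^{2\zeta+C|\tau-1|},$$
with $C$ depending only on $x$ and the gate. Conditioning at time $\theta$ and using (3.2) and (3.3), we obtain for large $k$
$$\tilde V(x)\le C'+\mathbb E[\Lambda]\,\mathcal T_\Phi V(\cdot,\beta)(x).\tag{3.4}$$
Here $\mathbb E\Lambda\to1$, and neither $C'$ nor $\mathbb E\Lambda$ depends on the old system.

Conversely, fix $y\in[0,x]$ and $\eta\in(0,1)$. Harvest down to $y$ and wait until $\theta$. Then $X(\theta-)\to\Phi(y)$ in probability, and the two vectors have the same support. If $X(\theta-)\ge(1-\eta)\Phi(y)$, harvest down to that point and continue almost optimally. This gives
$$\tilde V(x)\ge q_k\,V\big((1-\eta)\Phi(y),\beta\big),\tag{3.5}$$
where $q_k\to1$ independently of the old system.

*Step 2.* We proceed by induction on the construction of $U$.

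For $U(x)=x_i$, start from the single regime $b_j=-x_j^2$, whose value is $\mathbf 1\cdot x$. Apply Step 1 with $\gamma\equiv\log(1/p)$ and $w=0$. By (3.3) and (3.5), $p\tilde V(x)\to x_i+p\sum_{j\ne i}x_j$ as $k\to\infty$. Choose $k=k(p)$ so that the error is at most $p$ on $[0,1/p]^n$.

If $pV_p(\cdot,\alpha_p)\to U$, apply Step 1 to $V_p$ with $\beta=\alpha_p$ and $k=\lceil1/p\rceil$. Then (3.4) and (3.5) show that $p\tilde V\to\mathcal T_\Phi U$. Positive multiples of $U$ are obtained by rescaling $p$.

Finally, suppose the claim holds for $U_0,\dots,U_D$, and let $\pi$ be a probability vector. Take the disjoint union of the corresponding sets of regimes. Add one regime with $b_j=-x_j^2$, which is left at rate $1/p$ and leads to the starting regime of the $l$th system with probability $\pi_l$. The destination is independent of the past. The estimates of Step 1, with $\Phi$ the identity, give
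$$p\tilde V_\pi(x)\to\sum_l\pi_lU_l(x),\quad\text{uniformly in }\pi.\tag{3.6}$$
If only L-gates are used, all added regimes are of Lotka–Volterra type. ∎

Let $\mathcal H$ be the closure of the set of functions $\ell\mapsto U(\mathbf 1^\ell)$ with $U\in\mathcal G$. Define $\mathcal H^L$ likewise from $\mathcal G^L$. Both are closed convex cones.

**Proposition 3.3.** *Every member of $\mathcal H$ is a limit of hierarchies of pairwise systems, and every interior point of $\mathcal H$ is such a hierarchy. The same holds for $\mathcal H^L$ and Lotka–Volterra systems.*

*Proof.* The change of units $X\mapsto pX$ preserves both classes of systems. It turns $\ell\mapsto pV(\mathbf 1^\ell,\alpha)$ into a hierarchy at the point $p\mathbf 1$. The first assertion therefore follows from Proposition 3.2.

Let $v$ be an interior point and $D=2^n-1$. Choose $U_0,\dots,U_D$ whose set functions span a simplex with $v$ in its interior. Let $\pi^*$ be the barycentric coordinates of $v$, and let $B$ be a small closed ball about $\pi^*$ consisting of positive probability vectors. Let $\chi(\pi)$ be the barycentric coordinates of $\ell\mapsto p\tilde V_\pi(\mathbf 1^\ell)$, with $\tilde V_\pi$ as in (3.6).

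Changing $\pi$ to $\pi'$ is an equivalent change of measure, with density $\pi_l'/\pi_l$ on branch $l$. It preserves admissibility, and rewards are nonnegative. Hence $\tilde V_{\pi'}\ge\min_l(\pi_l'/\pi_l)\tilde V_\pi$, and $\chi$ is continuous on $B$.

By (3.6), for small $p$ the map $\pi\mapsto\pi^*+\pi-\chi(\pi)$ sends $B$ into itself. Brouwer's theorem gives $\pi$ with $\chi(\pi)=\pi^*$. ∎

## 4 The Hierarchy: Inequalities

We begin with a case that can be solved by hand. For one regime, $\sigma=0$ and $f\equiv\mathbf 1$, integration by parts gives
$$\int_{[0,\infty)}e^{-rt}\mathbf 1\cdot dZ\le\mathbf 1\cdot x+\int_0^\infty e^{-rt}\psi(X(t))\,dt,\qquad\psi(y):=\sum_i(b_i(y)-ry_i),\tag{4.1}$$
with equality if $X$ is bounded.

**Example 4.1.** Take a pairwise system with one regime and no noise. Then
$$\psi(y)=\sum_i\psi_i(y_i)-\sum_{i<j}(a_{ij}+a_{ji})y_iy_j,\qquad\psi_i(t)=t(g_i(t)-r).$$
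Let $y_\ell$ maximize $\psi$ among the points supported in $\ell$. Each term $b_i-ry_i$ is nonnegative there, since otherwise removing species $i$ would increase $\psi$. The state can therefore be held at $y_\ell$. If $x\ge y_\ell$ for all $\ell$, then (4.1) gives $v(\ell)=x(\ell)+\psi(y_\ell)/r$.

The deficit $\Delta(\ell)=\sum_{i\in\ell}v(\{i\})-v(\ell)$ thus satisfies
$$r\Delta(\ell)=\min_{y\ge0}\Big[\sum_{i\in\ell}\big(\max\psi_i-\psi_i(y_i)\big)+\sum_{i<j;\ i,j\in\ell}(a_{ij}+a_{ji})y_iy_j\Big].$$
For $|\ell|\ge2$, testing with $y_i=\min_{j\in\ell\setminus\{i\}}(y_{\{i,j\}})_i$ yields
$$\Delta(\ell)\le\sum_{\{i,j\}\subset\ell}\Delta(\{i,j\}).\tag{4.2}$$
So in this setting, if no pair of species loses value through competition, no community does. Example 5.7 shows that (4.2) fails under regime switching. ∎

The inequalities that always hold are the following.

**Theorem 4.2.** *Every hierarchy of a competitive system belongs to $\mathcal X_n$.*

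*Proof.* Let $Z$ be admissible from $x^\ell$, with state $X$. Fix $A\subset N$ and put $B=A\cap\ell$. Define a control from $x^A$ by
$$\hat Z_i(t)=Z_i(t)+\int_0^t\big[b_i(X^B,\alpha)-b_i(X,\alpha)\big]\,ds\qquad(i\in B),$$
together with $\hat Z_i\equiv x_i$ for $i\in A\setminus\ell$ and $\hat Z_i\equiv0$ for $i\notin A$. The integrand is nonnegative by (A3). In other words, the mortality caused by the missing competitors is replaced by harvesting.

Since $\sigma_i$ depends on the state only through $x_i$, the state produced by $\hat Z$ is $X^B$. Thus $\hat Z$ is admissible, and
$$V(x^A,\alpha)\ge\sum_{i\in A\cap\ell}J_i(Z).$$
Multiply by weights $\lambda_A$ as in (2.1) and sum. As $J_i\ge0$, we get $\sum_A\lambda_AV(x^A,\alpha)\ge\sum_{i\in\ell}J_i(Z)$. Now take the supremum over $Z$. ∎

**Remark 4.3.** Song and Zhu allow $f_i$ to be nonincreasing in all coordinates. For nonnegative yields of this kind, the same proof gives (2.1) for covers by subsets of $\ell$, because $X^A\le X$.

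**Corollary 4.4.** *For a competitive system with $n\ge2$,*
$$\max_iV(x^{N\setminus\{i\}},\alpha)\le V(x,\alpha)\le\frac1{n-1}\sum_{i=1}^nV(x^{N\setminus\{i\}},\alpha).\tag{4.3}$$
*The mean $\bar v_k$ of a hierarchy over the sets of size $k$ satisfies*
$$0\le\bar v_k\le\bar v_{k+1}\le\frac{k+1}{k}\,\bar v_k,\qquad1\le k<n.\tag{4.4}$$

*Proof.* Use monotonicity, and cover a set of size $k+1$ by its subsets of size $k$, each with weight $1/k$. Averaging gives (4.4). ∎

The upper bound in (4.3) has the form of the entropy inequality of Han (1978). It says that the losses caused by the $n$ single extinctions add up to at most the value of the whole community.

## 5 The Hierarchy: Realization

For general competitive drifts, the converse of Theorem 4.2 can be proved directly.

**Theorem 5.1.** *Fix $r>0$. A set function is a hierarchy of a competitive system with $f\equiv\mathbf 1$ if and only if it belongs to $\mathcal X_n$ and is strictly increasing. One regime, $\sigma=0$ and a smooth bounded drift suffice.*

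*Proof.* Necessity follows from Theorem 4.2 and the inequality $V(x^{\ell\cup\{i\}},\alpha)\ge x_i+V(x^\ell,\alpha)$ for $i\notin\ell$.

Conversely, let $\varepsilon>0$ be the least increment $v(\ell)-v(\ell\setminus\{i\})$ over all $\ell$ and $i\in\ell$. The function $u(\ell)=v(\ell)-\varepsilon|\ell|$ is nondecreasing. For each nonempty $A$, choose $z\in K_v$ with $z(A)=v(A)$. For $i\in A$ we have $z_i\ge v(A)-v(A\setminus\{i\})\ge\varepsilon$. Hence the vector $a_A=(z-\varepsilon\mathbf 1)^A$ is nonnegative, and
$$a_A(A)=u(A),\qquad a_A(\ell)\le u(A\cap\ell)\le u(\ell).$$

Choose disjoint closed intervals $E_A\subset(0,\varepsilon)$ with midpoints $t_A$. Take smooth functions with values in $[0,1]$ as follows:

- $\varphi_A$ is supported in $E_A$, and $\varphi_A(t_A)=1$;
- $\rho_A$ is nonincreasing, equals one on $[0,t_A]$, and vanishes to the right of $E_A$.

Let $\chi$ be smooth and bounded, with $\chi(t)\le t$ and equality on $[0,\varepsilon]$. Set
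$$b_i(y)=r\chi(y_i)+r\sum_A(a_A)_i\,\varphi_A(y_i)\prod_{j\ne i}\rho_A(y_j).$$
This drift satisfies (A1) and (A3).

At a given $y$, at most one $A$ contributes to the sums, even for different $i$. Indeed, if $y_i\in E_A$ and $y_j\in E_{A'}$ with $E_{A'}$ to the right of $E_A$, then $j\ne i$ and $\rho_A(y_j)=0$. Therefore $\psi(y)\le ru(\ell)$ for all $y$ supported in $\ell$. Equality holds at $t_\ell\mathbf 1^\ell$, where $b\ge0$. Harvesting down to this point and holding the state there is optimal by (4.1). Thus $V(\varepsilon\mathbf 1^\ell)=\varepsilon|\ell|+u(\ell)=v(\ell)$. ∎

**Remark 5.2.** Without (A3), every strictly increasing set function occurs. Keep $\varepsilon$, $u$ and $\chi$, take a smooth $\varphi$ with values in $[0,1]$, $\varphi(0)=0$ and $\varphi(\varepsilon)=1$, and set
$$b_i(y)=r\chi(y_i)+r\sum_{A\ni i}\frac{u(A)}{|A|}\prod_{j\in A}\varphi(y_j)\prod_{j\notin A}(1-\varphi(y_j)).$$
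Again $\psi\le ru(\ell)$ on the points supported in $\ell$, with equality at $\varepsilon\mathbf 1^\ell$.

These drifts involve interactions of order $n$. To dispense with them, we let the species pass through gates one at a time.

Consider a composition of gates acting on $i$ whose vectors $w$ are supported in $\{1,\dots,i-1\}$. Let $H_i(z)$ be its $i$th output when $y_i=1$ and the first $i-1$ inputs are $z_1,\dots,z_{i-1}$. Call such a function *realizable*, and *L-realizable* if only L-gates are used. As $y_i$ runs through $[0,1]$, the output runs through $[0,H_i(z)]$.

Apply such compositions for $i=1,\dots,n$ in this order, and call the result $\Phi$. By Lemma 3.1, $U=\mathcal T_\Phi(\mathbf 1\cdot x)$ belongs to $\mathcal G$, or to $\mathcal G^L$ in the case of L-gates. It satisfies
$$U(\mathbf 1^\ell)=\max\{z(\ell):\ z=z^\ell\ge0,\ z_i\le H_i(z)\text{ for all }i\in\ell\}.\tag{5.1}$$

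**Lemma 5.3.** *Let $h(z)=\min_{(c,w)}(c-w\cdot z)^+$, where the minimum is over finitely many pairs with $w\in[0,\infty)^{i-1}$. For all $R,\varepsilon>0$ there is a realizable $H$ with $h\le H\le h+\varepsilon$ on $[0,R]^{i-1}$.*

*Proof.* We evaluate a list of tests, as in the decision lists of Rivest (1987), storing the index of the first failed test in a single real variable.

*Step 1.* Put $\delta=\varepsilon/2$ and choose an integer $L$ with $L\delta\ge\max h+2\delta$. List all triples $(c_q,w_q,\eta_q)$, $q=1,\dots,m$, consisting of one of the given pairs and a level in $\{\delta,2\delta,\dots,L\delta\}$. Order them so that $\eta_1\le\dots\le\eta_m$. Set
$$e_q(z)=\lambda(c_q-\eta_q-w_q\cdot z),$$
where $\lambda>0$ is so small that $\lambda\delta<1/3$ and $|e_q|\le1/3$ on the cube.

For $q\le m$, let $\phi_q$ be nondecreasing, piecewise linear and constant on $(-\infty,2/3]$, with
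$$\phi_q=\begin{cases}j&\text{on }[j-\frac13,j+\frac13],\quad1\le j<q,\\ q&\text{on }[q-\frac13,q-\lambda\delta],\\ q+1&\text{on }[q,\infty).\end{cases}$$
Let $\phi_{m+1}$ be nondecreasing and Lipschitz, with $\phi_{m+1}(j)=\log\eta_j$ for $j\le m$. Define
$$\xi_0=1,\qquad\xi_q=\phi_q(\xi_{q-1}+e_q(z))\quad(q\le m),\qquad\xi_{m+1}=\phi_{m+1}(\xi_m).$$
For $j\le m$, two facts follow by induction.

- If $e_1,\dots,e_{j-1}\ge0$, then $\xi_{j-1}=j$ and $\xi_m\ge j$.
- If $e_j\le-\lambda\delta$, then $\xi_j\le j$ and $\xi_m\le j$. Here we use that $\xi_{j-1}\le j$ always holds.

Fix $z$. Combine a pair attaining $h(z)$ with the least level $\eta\ge h(z)+\delta$. This triple has $e_j\le-\lambda\delta$, so $e^{\xi_{m+1}}\le\eta<h(z)+\varepsilon$. On the other hand, the first $j$ with $e_j<0$ satisfies $h(z)<\eta_j\le e^{\xi_{m+1}}$. Hence
$$h<e^{\xi_{m+1}}<h+\varepsilon\quad\text{on the cube}.\tag{5.2}$$

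*Step 2.* Choose positive numbers with $M_{m+1}=1$ and $M_{q-1}\ge M_q\operatorname{Lip}(\phi_q)$. Then $M_q\xi_q$ arises from $M_{q-1}\xi_{q-1}$ by subtracting a linear form in $z$ with nonnegative coefficients and applying a nondecreasing $1$-Lipschitz map.

In the variable $\xi=\log y_i$, translations and the subtraction of such forms are gates, by (3.1). In particular, the starting value $M_0\xi_0$ can be reached from $\log1=0$.

On a compact interval, a nondecreasing $1$-Lipschitz map is a uniform limit of piecewise linear maps with slopes $0$ and $1$. These are compositions of translations and maps
$$\xi\mapsto\xi-\min\{(\xi-a)^+,c\},\qquad c>0.$$
The last map is within $1/k$ of the time-one map of $\dot\xi=-c\min\{1,k(\xi-a)^+\}$, which is a gate.

All maps involved are $1$-Lipschitz in $\xi$, so the errors add up and can be made arbitrarily small. The inequalities (5.2) are strict on a compact set and therefore persist. ∎

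**Theorem 5.4.** *For any $r>0$ and $s_1,\dots,s_n$, every interior point of $\mathcal X_n$ is a hierarchy of a pairwise system. Consequently, the closure of the set of these hierarchies is $\mathcal X_n$.*

*Proof.* By Proposition 3.3 and Theorem 4.2, it suffices to show that $\mathcal X_n\subset\mathcal H$. Let $v\in\mathcal X_n$, $\varepsilon\in(0,1)$ and $R=v(N)+1$. Lemma 5.3 provides realizable functions with $h_i\le H_i\le h_i+\varepsilon$ on $[0,R]^{i-1}$, where
$$h_i(z)=\min_{A\subset\{1,\dots,i-1\}}\big(v(A\cup\{i\})-z(A)\big)^+.$$
Every point of $K_v$ supported in $\ell$ is feasible in (5.1). So $U(\mathbf 1^\ell)\ge v(\ell)$ by (2.2).

Conversely, let $z$ be feasible. Since $h_i\le v(\{i\})$, induction gives $z\in[0,R]^n$. For $i\in\ell$ and $A=\ell\cap\{1,\dots,i-1\}$, the constraint on $z_i$ implies
$$z(A\cup\{i\})\le\max\{v(A\cup\{i\}),z(A)\}+\varepsilon.$$
Another induction yields $z(\ell)\le v(\ell)+n\varepsilon$. Let $\varepsilon\downarrow0$. ∎

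Lemma 5.3 uses nonlinear self-limitation. For Lotka–Volterra systems we need a different device, which detects the joint presence of several species. Call a family $\Sigma$ of subsets of $N$ *hereditary* if it is closed under taking subsets.

**Lemma 5.5.** *Let $u\in\mathcal H^L$, $c>0$ and $i\in N$, and let $\Sigma$ be hereditary. Then $\mathcal H^L$ contains*
$$\hat u(\ell)=\max_{A\subset\ell}\big[c\,I_{\{i\in A\in\Sigma\}}+u(A)\big].$$

*Proof.* If $\{i\}\notin\Sigma$, then $\hat u=u$, because $u$ is nondecreasing. Assume therefore that $\{i\}\in\Sigma$, and fix $\varepsilon\in(0,1)$.

*Step 1.* Choose $U\in\mathcal G^L$ with $|U(\mathbf 1^A)-u(A)|\le\varepsilon$ for all $A$. Put
$$U'(z)=U\Big(\frac{Mz_1}{1+Mz_1},\dots,\frac{Mz_n}{1+Mz_n}\Big).$$
By continuity, we may choose first $M$ large and then $\delta\in(0,\varepsilon]$ small so that, for every $A$,
$$\begin{aligned}U'(z)&\ge u(A)-2\varepsilon&&\text{if }z\ge\tfrac\varepsilon2\mathbf 1^A,\\ U'(z)&\le u(A)+2\varepsilon&&\text{if }z_j<\delta\text{ for all }j\notin A.\end{aligned}\tag{5.3}$$
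By (3.1), the function $G(z)=cz_i/(1+z_i)+U'(z)$ belongs to $\mathcal G^L$.

*Step 2.* The inverses of the gates (3.1) include
$$z_j\mapsto z_je^{az_k}\quad(k\ne j),\qquad z_j\mapsto\frac{z_j}{1-az_j}\quad(\text{defined for }az_j<1).\tag{5.4}$$
These maps preserve supports and do not decrease any coordinate.

Let $i\in B\notin\Sigma$ and $C>0$. We claim that some composition $F_B$ of maps (5.4) leaves coordinate $i$ unchanged and has two properties.

- **(a)** It is undefined at every $z$ with $z_i\ge\varepsilon$ and $z_j\ge\delta$ for all $j\in B\setminus\{i\}$.
- **(b)** It is defined at every $z\in[0,C]^n$ with $z_i\le\varepsilon/2$ or with $z_j=0$ for some $j\in B\setminus\{i\}$.

Write $B=\{j_1,\dots,j_m\}$ with $j_1=i$. Note that $m\ge2$. Put $\theta_1=\varepsilon/2$. For $q=1,\dots,m-1$, choose $a_q>0$ with $\delta e^{a_q\theta_q}\ge2C$, apply
$$z_{j_{q+1}}\mapsto z_{j_{q+1}}\exp(a_qz_{j_q}),$$
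and set $\theta_{q+1}=Ce^{a_q\theta_q}$.

By induction, the updated coordinate $j_q$ is at least $2\theta_q$ for the points in (a). It is at most $\theta_q$ for those $z\in[0,C]^n$ that have $z_i\le\varepsilon/2$ or a zero among $z_{j_2},\dots,z_{j_q}$. To finish, apply the second map in (5.4) to coordinate $j_m$ with $a=1/(2\theta_m)$. This proves the claim.

*Step 3.* For each $A$, define a point $z_A$ with support $A$. Its coordinates in $A\setminus\{i\}$ equal one. If $i\in A$, its $i$th coordinate is $1/\varepsilon$ when $A\in\Sigma$ and $\varepsilon/2$ otherwise. Since $\Sigma$ is hereditary, $z_A$ satisfies the alternative in (b) whenever $i\in B\notin\Sigma$.

Compose the maps $F_B$ over all such $B$. At each stage, take $C$ larger than all coordinates of the current images of the points $z_A$. The conditions in (a) and the alternative in (b) persist under the earlier maps. The composition is therefore defined at every $z_A$, and undefined at every point that satisfies (a) for some $B$.

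Finally, multiply all coordinates by a small constant, so that the resulting map $F$ satisfies $F(z_A)\le\mathbf 1^A$. This map is the inverse of a composition $\Phi$ of L-gates, and
$$\mathcal T_\Phi G(\mathbf 1^\ell)=\max\{G(z):\ F(z)\text{ is defined and }F(z)\le\mathbf 1^\ell\}.$$
By (5.3), the points $z_A$ with $A\subset\ell$ give the lower bound $\hat u(\ell)-(c+2)\varepsilon$.

For an arbitrary feasible $z$, put $A=\{j:z_j\ge\delta\}$, a subset of $\ell$. If $z_i\ge\varepsilon$, then $i\in A$, and $A\in\Sigma$ by (a). If $z_i<\varepsilon$, the first term of $G$ is below $c\varepsilon$. In both cases $G(z)\le\hat u(\ell)+(c+2)\varepsilon$. Let $\varepsilon\downarrow0$. ∎

A nondecreasing $v$ is *cross-monotonic* if
$$v(A)=\sum_{i\in A}\omega_i(A),$$
where the shares $\omega_i(A)\ge0$ are nonincreasing in $A$. This is the cost-sharing form of a notion of Sprumont (1990). The cases listed in part (b) below are classical examples.

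**Theorem 5.6.** *Fix $r>0$ and $s_1,\dots,s_n$, and let $\mathcal L_n\subset\mathcal X_n$ be the closure of the set of hierarchies of Lotka–Volterra systems.*

*(a) For every $v\in\mathcal X_n$ there is $u\in\mathcal L_n$ such that, for all nonempty $\ell$,*
$$v(\ell)\le u(\ell)\le v(\ell)+\max_{i\in\ell}v(\{i\}).$$

*(b) $\mathcal L_n$ contains every cross-monotonic function. In particular, it contains every member of $\mathcal X_n$ that is submodular or depends only on $|\ell|$, and $\mathcal L_n=\mathcal X_n$ for $n\le3$.*

*Proof.* By Proposition 3.3 it suffices to work in $\mathcal H^L$.

(a) On the variable $1/y_i$, the gates (3.1) act by multiplication by a constant, multiplication by $e^{w\cdot z}$, and addition of a constant. By Horner's scheme, $H$ is therefore L-realizable whenever
$$1/H(z)=\sum_{q=0}^ma_qe^{w_q\cdot z},\qquad a_q>0,\quad w_0\ge w_1\ge\dots\ge w_m\ge0.$$
Fix $\varepsilon,\delta>0$ with $\delta v(N)\le\varepsilon/2$. Put $P=\{1,\dots,i-1\}$ and
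$$\frac1{H_i(z)}=\frac1{v(\{i\})+\varepsilon}+\sum_{\emptyset\ne A\subset P}\exp\Big(M_A\big[z(A)+\delta z(P)-v(A)-\varepsilon\big]\Big).$$
The vectors $\mathbf 1^A+\delta\mathbf 1^P$ are positive on $P$. If the $M_A$ have sufficiently large ratios, the coefficient vectors in the exponents form a chain, and $H_i$ is L-realizable. If all $M_A$ are also large, then:

- $H_i\le v(\{i\})+\varepsilon$ everywhere;
- $H_i\ge v(\{i\})$ on $K_v$;
- $H_i(z)\le\varepsilon$ whenever $z(A)\ge v(A)+2\varepsilon$ for some $A\subset P$.

The second property and (5.1) give $U(\mathbf 1^\ell)\ge v(\ell)$.

Now let $z$ be feasible in (5.1). If no coordinate exceeds $\varepsilon$, then $z(\ell)\le n\varepsilon$. Otherwise let $i$ be the last index with $z_i>\varepsilon$, and put $A=\ell\cap\{1,\dots,i-1\}$. The third property gives $z(A)<v(A)+2\varepsilon$. Hence
$$z(\ell)\le v(\ell)+v(\{i\})+(n+2)\varepsilon.$$
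Take a limit point as $\varepsilon\downarrow0$.

(b) The families $\{A:\omega_i(A\cup\{i\})\ge\eta\}$ are hereditary. Decomposing each share into its level sets, we can write
$$v(A)=\sum_{q=1}^mc_q\,I_{\{i_q\in A\in\Sigma_q\}}$$
with $c_q>0$ and $\Sigma_q$ hereditary. Extend the triples $(c_q,i_q,\Sigma_q)$ periodically in $q$. Starting from $u=0$, apply Lemma 5.5 a total of $km$ times, with weights $c_q/k$. We find that $\mathcal H^L$ contains
$$u_k(\ell)=\max_{\ell\supset A_1\supset\dots\supset A_{km}}\frac1k\sum_{q=1}^{km}c_q\,I_{\{i_q\in A_q\in\Sigma_q\}}.$$
The constant choice $A_q=\ell$ gives $u_k(\ell)\ge v(\ell)$. For any choice, the set changes within at most $n$ of the $k$ periods, and each other period contributes at most $v(\ell)/k$. Thus
$$v\le u_k\le v+\frac nk\sum_{q=1}^mc_q,$$
and $v\in\mathcal H^L$.

It remains to exhibit shares in the listed cases. For submodular $v$, take
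$$\omega_i(A)=v(A\cap\{1,\dots,i\})-v(A\cap\{1,\dots,i-1\}).$$
If $v$ depends only on $|A|$, take $\omega_i(A)=v(A)/|A|$, which is nonincreasing by (2.1).

For $n\le3$, choose $z\in K_v$ with $z(N)=v(N)$, and put $\omega_i(N)=z_i$ and $\omega_i(\{i\})=v(\{i\})$. For $n=3$, each pair satisfies
$$z_i+z_j\le v(\{i,j\})\le v(\{i\})+v(\{j\}).$$
Take as its shares a point of the segment from $(z_i,z_j)$ to $(v(\{i\}),v(\{j\}))$ with sum $v(\{i,j\})$. ∎

**Example 5.7.** If a sequence satisfies (4.4), then $\ell\mapsto\bar v_{|\ell|}$ is cross-monotonic. Hence (4.4) describes exactly the closure of the set of mean value curves of Lotka–Volterra systems. Three cases are worth noting.

- The curve $(1,1,3/2)$ is a limit of such curves. So the value of competing species need not be submodular.
- The functions $\min\{|\ell|,n-1\}$ and $|\ell|$ have the same boundary data and attain the two ends of (4.3). So the factor $n/(n-1)$ cannot be improved.
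- For $2\le k<n$, the function $\min\{|\ell|,k\}$ violates (4.2). Under switching, pairwise competition can have an arbitrarily small effect on all communities of at most $k$ species, while each further species adds almost nothing. ∎

## 6 Conclusions and Remarks

For competitive systems in the sense of (A1)–(A3), the boundary hierarchy is governed by the covering inequalities (2.1). With unit yields, these inequalities and strict monotonicity are a complete description. With arbitrarily many regimes, pairwise systems already fill the interior of the cone. The optimal values of all subcommunities, at one initial state and within any positive tolerance, therefore cannot reveal whether competition has higher-order terms.

Two questions remain open. We have not decided whether $\mathcal L_n=\mathcal X_n$ for $n\ge4$. Theorem 5.6 bounds any gap by the value of one species, and shows that a missing function cannot be cross-monotonic. Our constructions also make no attempt to economize on regimes, and it would be useful to know how many are needed for a given accuracy.
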